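# A Fritz John Barrier for Sequential Optimality Conditions for Smooth Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bueno, Haeser and Rojas showed that the Approximate-KKT condition can fail at a solution of a Generalized Nash Equilibrium Problem (GNEP), and asked for a sequential condition that cannot. We bound the strength of every condition that reads values and derivatives of the data along one sequence and is inherited by subsequences. If such a condition holds at all solutions of $C^\infty$ player convex games, then it accepts games in which all players but one sit at arbitrarily prescribed Fritz John points of smooth convex problems. This is so even if it uses derivatives of all orders. If it also checks the players separately, it accepts a non-KKT point of a linear Nash game.

For analytic constraints the barrier moves. We give a first-order necessary condition that checks the players separately and implies KKT under the constant rank of the subspace component. No finite-order condition of this kind does so under cone continuity or under quasinormality, even for two-player polynomial games. Finally, a test that compares the players is necessary for all $C^1$ games and implies KKT when every player satisfies cone continuity.

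**Key words:** Generalized Nash Equilibrium Problems, Sequential optimality conditions, Fritz John conditions, Constraint qualifications, Stopping criteria.

## 1 Introduction

We consider Generalized Nash Equilibrium Problems (GNEPs) with $N\ge2$ players. Player $v$ takes the decisions $x^{-v}$ of the others as given and chooses $x^v\in\mathbb R^{n_v}$ so as to solve

$$P^v(x^{-v}):\quad \min_{x^v} f^v(x^v,x^{-v})\quad\text{s.t.}\quad g^v(x^v,x^{-v})\le0. \tag{1.1}$$

Here $n:=n_1+\dots+n_N$, and $f^v:\mathbb R^n\to\mathbb R$ and $g^v:\mathbb R^n\to\mathbb R^{m_v}$ are at least of class $C^1$, with $n_v,m_v\ge1$. A point $\bar x$ is *feasible* if $g^v(\bar x)\le0$ for all $v$. It is a *solution* if each $\bar x^v$ is a global minimizer of $P^v(\bar x^{-v})$.

The game is *player convex* if $f^v$ and $g^v$ are convex in $x^v$ for each $v$. It is *jointly convex* if, in addition, all players share one constraint function that is convex in $x$. It is a Nash Equilibrium Problem (NEP) if each $g^v$ depends on $x^v$ only.

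In nonlinear programming, stopping criteria are justified by sequential optimality conditions. The Approximate-KKT (AKKT) condition holds at every local minimizer [2], and it implies the Karush-Kuhn-Tucker (KKT) conditions under the Cone Continuity Property (CCP) [5]. A refinement does the same under Quasinormality (QN) [1]. The Fritz John conditions are also necessary, but they need the Mangasarian-Fromovitz Constraint Qualification (MFCQ) to be informative. For instance, they hold at every feasible point of a linear program in which an equation is written as two inequalities. Sequential conditions are valued because they improve on this.

Bueno, Haeser and Rojas [9] studied the extension of AKKT to games, called AKKT-GNEP. They proved that feasible limit points of an augmented Lagrangian method are KKT points under game versions of CCP and QN. The first of these results improves that of Kanzow and Steck [11], who assumed Constant Positive Linear Dependence (CPLD). They also found a jointly convex game in which no solution satisfies AKKT-GNEP, and they asked for a sequential condition that is necessary for games [9, Section 7].

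Later work has treated quasi-equilibrium problems [8], further stationarity concepts and methods for GNEPs [12], and weaker hypotheses for bounded multipliers in optimization [3]. Fritz John points of GNEPs were studied in [10]. The closest results in spirit to ours are those of [5, 6] and [9, Theorem 5.4], which find the weakest constraint qualification for one given sequential condition. We know of no earlier bound for games that applies to all conditions at once.

We allow any rule that reads values and derivatives of the data along one sequence, provided that it is inherited by subsequences. This covers every stopping test based on values and derivatives at the current point. The rule is *separable* if it checks each player using only that player's functions, as AKKT-GNEP does. Our results are the following.

1. A condition of any order that is necessary for $C^\infty$ player convex games accepts arbitrary Fritz John points of $C^\infty$ convex problems for $N-1$ players simultaneously (Theorem 3.1). For first-order conditions that are necessary for all $C^1$ games, convexity is not needed (Theorem 3.2). The bound is attained. In particular, a separable necessary condition cannot imply KKT even on linear NEPs (Corollary 3.1).

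2. If necessity is required only for analytic constraints, a separable first-order condition implies KKT under the Constant Rank of the Subspace Component (CRSC), and hence under CPLD (Theorem 4.1). No separable condition of finite order that is necessary for two-player polynomial games implies KKT under CCP or under QN (Theorem 4.2).

3. A first-order condition that is not separable is necessary for all $C^1$ games, and it implies KKT when all players satisfy CCP (Theorem 5.1).

Thus, for analytic constraints, the convergence theorem of [11] can be derived from a separable necessary condition of finite order, while the two convergence theorems of [9] cannot.

Our negative results use the adversary method familiar from oracle complexity [13]: two problems that supply the same information must receive the same answer. Coupling two players through the difference of their variables is an idea from [9, Example 5.1]. What we add is a way of making all players degenerate at a solution while no point reveals the degeneracy of more than one of them.

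Section 2 contains the definitions. Sections 3, 4 and 5 prove the three groups of results, and Section 6 discusses their scope.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Minima of vectors are taken componentwise. The span and the cone generated by an empty family are $\{0\}$. For a multifunction $K$, the set $\limsup_{x\to\bar x}K(x)$ consists of all limits of sequences $z^k\in K(x^k)$ with $x^k\to\bar x$.

## 2 Preliminaries

We denote the problem of minimizing $\varphi(u)$ subject to $\gamma(u)\le0$ by $Q=(\varphi,\gamma)$. A feasible point $\bar u$ is a *Fritz John point* of $Q$ if there is a nonzero $(\lambda_0,\lambda)\ge0$ such that

$$\lambda_0\nabla\varphi(\bar u)+\sum_i\lambda_i\nabla\gamma_i(\bar u)=0,\qquad \lambda_i\gamma_i(\bar u)=0\ \text{ for all }i. \tag{2.1}$$

It is a KKT point if one can take $\lambda_0=1$. MFCQ says that (2.1) has no such solution with $\lambda_0=0$.

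For the game (1.1), let

$$c^v(x):=\nabla_{x^v}f^v(x),\qquad a_i^v(x):=\nabla_{x^v}g_i^v(x),\qquad A^v(x):=\{i:g_i^v(x)=0\}.$$

For an index set $I$, let $K_I^v(x)$ be the convex cone generated by $\{a_i^v(x)\}_{i\in I}$. Player $v$ is *stationary* at a feasible point $\bar x$ if $-c^v(\bar x)\in K^v_{A^v(\bar x)}(\bar x)$. KKT-GNEP means that all players are stationary.

**Definition 2.1 (Constraint qualifications).** *Let $\bar x$ be feasible and $I:=A^v(\bar x)$. At $\bar x$, player $v$ satisfies*

*(a) CPLD-GNEP if every positively linearly dependent subfamily of $\{a_i^v(\bar x)\}_{i\in I}$ remains so for all $x\in\mathbb R^n$ near $\bar x$;*

*(b) CRSC-GNEP if $\{a_i^v(x)\}_{i\in J}$ has constant rank for $x\in\mathbb R^n$ near $\bar x$, where $J:=\{i\in I:-a_i^v(\bar x)\in K_I^v(\bar x)\}$;*

*(c) CCP-GNEP if $\limsup_{x\to\bar x}K_I^v(x)\subset K_I^v(\bar x)$;*

*(d) QN-GNEP if there are no nonzero $\lambda\in\mathbb R^I_+$ and sequence $x^k\to\bar x$ such that $\sum_{i\in I}\lambda_ia_i^v(\bar x)=0$ and $g_i^v(x^k)>0$ for all $k$ whenever $\lambda_i>0$.*

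*The game satisfies one of these conditions if every player does.*

Items (a), (c) and (d) come from [9, 11]. Item (b) is the analogous extension of CRSC [4].

For $0<R\le\infty$, define the KKT residual with multipliers bounded by $R$:

$$\kappa_R^v(x):=\inf\Big\{\Big\|c^v(x)+\sum_i\lambda_ia_i^v(x)\Big\|+\big\|\min\{\lambda,-g^v(x)\}\big\|\ :\ \lambda\in\mathbb R^{m_v}_+,\ \|\lambda\|\le R\Big\}.$$

This function is continuous when $R$ is finite. A feasible point $\bar x$ satisfies *AKKT-GNEP* if there is $x^k\to\bar x$ with $\kappa^v_\infty(x^k)\to0$ for all $v$. When the residual tends to zero, so do the multipliers of the constraints inactive at $\bar x$. Hence, for $x^k\to\bar x$,

$$\kappa_\infty^v(x^k)\to0\quad\Longrightarrow\quad \operatorname{dist}\big(-c^v(x^k),K^v_{A^v(\bar x)}(x^k)\big)\to0. \tag{2.2}$$

We use two known results. The first is the necessity of AKKT in optimization [2], applied to one player.

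**Theorem 2.1.** *If $\bar x$ is a solution, then for each $v$ there is a sequence $u^k\to\bar x^v$ with $\kappa_\infty^v(u^k,\bar x^{-v})\to0$.*

**Theorem 2.2** ([9, Theorem 5.4])**.** *At a feasible point, AKKT-GNEP implies KKT-GNEP for every choice of objective functions if and only if CCP-GNEP holds.*

We now define the conditions to which our bounds apply. Fix $N$ and the dimensions $n_v,m_v$. A game is a tuple $F=(F^1,\dots,F^N)$ with $F^v=(f^v,g^v)$. For $r\in\{1,2,\dots,\infty\}$, the *jet* $j^rF^v(x)$ is the list of the values and all partial derivatives of $F^v$ at $x$ up to order $r$, with respect to all $n$ variables. We set $j^rF(x):=(j^rF^v(x))_{v=1}^N$.

**Definition 2.2 (Sequential condition).** *A sequential condition of order $r$ is a set $\mathcal S$ of sequences of $r$-jets that contains all subsequences of its members. A feasible point $\bar x$ of a $C^r$ game $F$ satisfies $\mathcal S$ if there is $x^k\to\bar x$ with $\{j^rF(x^k)\}\in\mathcal S$. In that case we say that $\{x^k\}$ is accepted.*

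*The condition is necessary for a class of games if it is satisfied by every solution of every game of that class with the given dimensions.*

*It is separable if there are sets $\mathcal S^1,\dots,\mathcal S^N$ such that $\{j^rF(x^k)\}\in\mathcal S$ exactly when $\{j^rF^v(x^k)\}\in\mathcal S^v$ for all $v$.*

No continuity, computability or symmetry is required of $\mathcal S$. Consider any stopping test that depends on a tolerance $\varepsilon$ and on $j^rF(x)$, and that may ask for the existence of multipliers or other auxiliary quantities. It defines a sequential condition, namely that $x^k$ passes the test with tolerances $\varepsilon_k\to0$. Inheritance by subsequences is what allows one to pass from the iterates of an algorithm to each of their limit points.

AKKT-GNEP is separable and of order one. So are the player-by-player versions of the complementary and the scaled AKKT conditions [6, 7]. The AKKT-Partial condition of [9] uses a different sequence for each player and is not covered.

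Finally, player $v$ *solves $Q=(\varphi,\gamma)$* if $F^v(x)=(\varphi(x^v),\gamma(x^v))$ for all $x$. The player is *idle* if $f^v\equiv0$ and $g_i^v\equiv-1$ for all $i$.

**Remark 2.1.** When all players are idle, every point is a solution and the jets are constant. So if a separable $\mathcal S$ is necessary for a class containing this game, then each $\mathcal S^v$ contains the constant sequence of idle jets. Consequently, an accepted sequence remains accepted when any players are replaced by idle ones.

## 3 The Fritz John Barrier for Smooth GNEPs

The results of this section rest on the following observation.

**Lemma 3.1.** *Let $\mathcal S$ have order $r$, and let $F$ and $G$ be $C^r$ games. Suppose that at each $x\in\mathbb R^n$ there is at most one player $v$ with $j^rF^v(x)\ne j^rG^v(x)$. Let $\bar x$ be feasible for $F$ and satisfy $\mathcal S$ in $G$. Then there is a player $w$ such that $\bar x$ satisfies $\mathcal S$ in the game obtained from $F$ by replacing $F^w$ with $G^w$.*

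*Proof.* Let $x^k\to\bar x$ be accepted in $G$. For each $k$, choose $w_k$ such that the jets of $F^v$ and $G^v$ agree at $x^k$ for all $v\ne w_k$. Pass to a subsequence on which $w_k=w$ is constant. This subsequence is accepted in $G$, and along it the new game has the same jets as $G$. The point $\bar x$ is feasible for the new game. □

We need games $G$ in which every player is at an optimum, but which differ from a prescribed $F$ for only one player at a time. We build them from the function

$$\psi(t):=\int_0^te^{-1/s}\,ds\quad(t>0),\qquad \psi(t):=0\quad(t\le0).$$

It is $C^\infty$, convex and nondecreasing, and it is positive for $t>0$. All its derivatives vanish on $(-\infty,0]$.

**Theorem 3.1 (Convex problems, any order).** *Let $\mathcal S$ be a sequential condition of order $r\le\infty$ that is necessary for $C^\infty$ player convex games. For each $v$, let $Q^v=(\varphi^v,\gamma^v)$ be a convex $C^\infty$ problem with $n_v$ variables and $m_v$ constraints, and let $\bar x^v$ be any Fritz John point of $Q^v$.*

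*Then there are a player $w$ and a $C^\infty$ player convex game in which every $v\neq w$ solves $Q^v$, the point $\bar x^w$ is a best response of player $w$ to $\bar x^{-w}$, and $\bar x$ satisfies $\mathcal S$.*

*Proof.* Let $F$ be the game in which each $v$ solves $Q^v$. Define

$$t_v(x^v):=-\langle\nabla\varphi^v(\bar x^v),x^v-\bar x^v\rangle,\qquad \pi^v(x):=\prod_{w\ne v}\psi\big(t_v(x^v)-t_w(x^w)\big).$$

Let $G$ be the game in which player $v$ faces

$$\min_{x^v}\ \varphi^v(x^v)\quad\text{s.t.}\quad \gamma_i^v(x^v)+\pi^v(x)\le0,\quad i=1,\dots,m_v.$$

A product of nonnegative, nondecreasing convex functions of one variable is convex, and $t_v$ is affine. Hence $G$ is player convex and of class $C^\infty$. Since $\pi^v(\bar x)=0$, the point $\bar x$ is feasible for $G$.

We claim that $\bar x$ is a solution of $G$. Let $u$ be feasible for player $v$ against $\bar x^{-v}$, and put $t:=t_v(u)$. Let $(\lambda_0,\lambda)$ be Fritz John multipliers for $Q^v$ at $\bar x^v$. Convexity and (2.1) give

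$$\sum_i\lambda_i\gamma_i^v(u)\ge\sum_i\lambda_i\langle\nabla\gamma_i^v(\bar x^v),u-\bar x^v\rangle=\lambda_0t.$$

Multiplying the constraints of player $v$ by $\lambda_i$ and adding, we obtain

$$0\ge\lambda_0t+\Big(\sum_{i=1}^{m_v}\lambda_i\Big)\psi(t)^{N-1}.$$

The multipliers are nonnegative and not all zero, so $t\le0$. Therefore $\varphi^v(u)\ge\varphi^v(\bar x^v)-t\ge\varphi^v(\bar x^v)$, which proves the claim. In particular, $\bar x$ satisfies $\mathcal S$ in $G$.

Now fix any $x$. If $t_v(x^v)\le t_w(x^w)$ for some $w\ne v$, then one factor of $\pi^v$ vanishes at $x$ together with all its derivatives. In that case $j^\infty G^v(x)=j^\infty F^v(x)$. At most one player has $t_v(x^v)>t_w(x^w)$ for all $w\ne v$, so Lemma 3.1 applies and gives the required game. □

Without convexity, higher derivatives at $\bar x$ can exclude some Fritz John points. The next theorem shows that, for $N-1$ players, a sequence excludes nothing beyond what the derivatives at $\bar x$ already exclude. Call $\bar u$ an *$r$-jet minimizer* of a $C^r$ problem $Q$ if it is a global minimizer of some $C^r$ problem with the same $r$-jet as $Q$ at $\bar u$.

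**Theorem 3.2 (General problems).** *Let $\mathcal S$ be a sequential condition of order $r\le\infty$ that is necessary for all $C^r$ games. For each $v$, let $\bar x^v$ be an $r$-jet minimizer of a $C^r$ problem $Q^v$ with $n_v$ variables and $m_v$ constraints. Then there are a player $w$ and a $C^r$ game in which every $v\ne w$ solves $Q^v$, the point $\bar x^w$ is a best response of player $w$ to $\bar x^{-w}$, and $\bar x$ satisfies $\mathcal S$.*

*Moreover, the $1$-jet minimizers are exactly the Fritz John points.*

*Proof.* Let $\tilde Q^v$ have the same $r$-jet as $Q^v$ at $\bar x^v$ and a global minimizer there. We regard problems as vector-valued functions and put $D^v:=\tilde Q^v-Q^v$. For $x\ne\bar x$, define

$$\chi^v(x):=\frac1{\psi(1/2)}\,\psi\Big(\frac{\|x^v-\bar x^v\|^2}{\|x-\bar x\|^2}-\frac12\Big),\qquad G^v(x):=Q^v(x^v)+\chi^v(x)D^v(x^v),$$

and let $G^v(\bar x):=Q^v(\bar x^v)$.

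The function $\chi^v$ is smooth away from $\bar x$ and homogeneous of degree zero in $x-\bar x$. Its derivatives of order $j$ are therefore $O(\|x-\bar x\|^{-j})$. For finite $q\le r$ and $0\le j\le q$, Taylor's theorem shows that the derivatives of order $j$ of $D^v$ are $o(\|x-\bar x\|^{q-j})$. By the Leibniz rule, the latter estimate also holds for $\chi^vD^v$. So this product, extended by zero, is $C^r$ and has zero $r$-jet at $\bar x$.

Since $G^v(\cdot,\bar x^{-v})=\tilde Q^v$, the point $\bar x$ is a solution of the $C^r$ game $G$. At any $x\ne\bar x$, the ratios $\|x^v-\bar x^v\|^2/\|x-\bar x\|^2$ sum to one, so at most one of them exceeds $1/2$. For every other player, $\chi^v$ has zero jet at $x$. Lemma 3.1, with $F$ the game in which each $v$ solves $Q^v$, proves the first assertion.

A $1$-jet minimizer is a Fritz John point, because (2.1) is necessary for optimality and involves only the $1$-jet. Conversely, suppose that (2.1) holds. Obtain $\tilde\varphi$ and $\tilde\gamma_i$ by adding $\|u-\bar u\|^2$ to the linearizations of $\varphi$ and $\gamma_i$ at $\bar u$. If $\tilde\gamma(u)\le0$ and $\tilde\varphi(u)\le\tilde\varphi(\bar u)$, then

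$$0\ge\lambda_0\big(\tilde\varphi(u)-\tilde\varphi(\bar u)\big)+\sum_{i\ge1}\lambda_i\tilde\gamma_i(u)=\Big(\lambda_0+\sum_{i\ge1}\lambda_i\Big)\|u-\bar u\|^2.$$

Thus $u=\bar u$, and $\bar u$ is a global minimizer of $(\tilde\varphi,\tilde\gamma)$. □

For separable conditions, the loss appears even in games with no interaction at all.

**Corollary 3.1 (Separable conditions).** *Let $\mathcal S$ be separable, of any order, and necessary for $C^\infty$ player convex games. Then every player $v$, with at most one exception, has the following property: if $v$ solves a convex $C^\infty$ problem $Q$ and the others are idle, then $\mathcal S$ holds at every $\bar x$ such that $\bar x^v$ is a Fritz John point of $Q$.*

*In particular, $\mathcal S$ holds at a non-KKT point of a linear NEP that satisfies CPLD-GNEP, CCP-GNEP and QN-GNEP.*

*If $\mathcal S$ is separable, of order one and necessary for all $C^1$ games, then the first assertion holds for all $C^1$ problems $Q$.*

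*Proof.* In the games described, the jets depend only on $x^v$, so the choice of $\bar x^{-v}$ is irrelevant. Suppose that two players lack the property. Give each of them a problem and a Fritz John point witnessing this, and give the idle problem to the others. Apply Theorem 3.1, or Theorem 3.2 for the last assertion. One of the two players differs from $w$. By Remark 2.1 we may make everyone else idle, which contradicts the choice of that player's problem.

For the second assertion, take a nonzero linear objective and constraints that vanish identically. □

When $n_v,m_v\ge2$, one can use instead the problem of minimizing $u_1$ subject to $u_2\le0$ and $-u_2\le0$. More generally, take any constraints covered by the corollary that violate MFCQ at $\bar u$. Then $\bar u$ is accepted for every linear objective. Some of these objectives violate KKT, except in the trivial case where the active gradients positively span the whole space. In this sense MFCQ cannot be weakened.

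**Remark 3.1 (The bound is attained).** Require that $\kappa^1_\infty(x^k)\to0$. For each $v\ne1$, require that (2.1) hold for the problem of player $v$ at $x^k$, with multipliers of norm one and errors tending to zero. This is a separable first-order condition. It is necessary for all $C^1$ games, as the sequence given by Theorem 2.1 for player 1 shows. It forces every player to be at a Fritz John point, and it makes player 1 stationary under CCP-GNEP. Hence one can neither enlarge the set of Fritz John points in the results above nor remove the exceptional player.

Restricting attention to jointly convex games with a Slater point does not restore the guarantee under CPLD.

**Example 3.1 (Jointly convex games).** Let $N=2$ and $x^v=(u^v,y^v)\in\mathbb R^2$. Player $v$ minimizes $-u^v$ subject to the shared convex constraints

$$g_1(x):=\psi(u^1-u^2)-y^2\le0,\qquad g_2(x):=\psi(u^2-u^1)-y^1\le0,$$

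where superscripts denote players. There is a strictly feasible point. The origin is a solution, because $x^{-v}=0$ forces $u^v\le0$.

Let $\mathcal S$ have any order and be necessary for $C^\infty$ jointly convex games with linear objectives and a strictly feasible point. Take an accepted sequence tending to the origin. Along a subsequence we have $u^{k,1}\le u^{k,2}$, or else the reverse inequality, which is treated symmetrically. Replacing $g_1$ by $-y^2$ changes no jet on this subsequence. So the origin satisfies $\mathcal S$ in the modified game, which belongs to the same class.

In the modified game, the constraint gradients of player 1 are $(0,0)$ and $(-\psi'(u^2-u^1),-1)$, so this player satisfies CPLD-GNEP. The objective gradient is $(-1,0)$, so the player is not stationary at the origin.

## 4 Analytic GNEPs and Constant Rank

The function $\psi$ is not analytic. In this section we show that analytic constraints do allow a better condition, and then we bound how much better it can be.

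We fix a player and omit the superscript $v$. Given a point $\bar x$ and an index set $I$, put

$$J:=\{i\in I:-a_i(\bar x)\in K_I(\bar x)\},\qquad L_I(x):=\operatorname{span}\{a_i(x):i\in J\}.$$

Let $M(x)$ be the matrix with columns $a_i(x)$, $i\in J$. The next three statements adapt known facts about CRSC [4, 5]. We include proofs because the $a_i$ are only partial gradients.

**Lemma 4.1.** *There is $\bar\lambda\in\mathbb R^J$ with positive entries such that $M(\bar x)\bar\lambda=0$. Moreover, $L_I(\bar x)=K_I(\bar x)\cap-K_I(\bar x)$, and the polar cone of $K_I(\bar x)$ spans $L_I(\bar x)^\perp$.*

*Proof.* An index belongs to $J$ exactly when it has a positive coefficient in some vanishing nonnegative combination of $\{a_i(\bar x)\}_{i\in I}$. Adding one such combination for each index of $J$ gives $\bar\lambda$.

The inclusion $L_I(\bar x)\subset K_I(\bar x)\cap-K_I(\bar x)$ follows from the definition of $J$. If $z$ and $-z$ both lie in $K_I(\bar x)$, adding their representations shows that both use only indices of $J$. This gives the reverse inclusion.

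Finally, $z$ is orthogonal to the polar cone if and only if $z$ and $-z$ both lie in the bipolar cone, which is $K_I(\bar x)$. □

**Lemma 4.2.** *Suppose that $\dim L_I(x)$ is constant near $\bar x$. Then:*

*(a) There is $C>0$ such that, for all $x$ near $\bar x$ and $\varepsilon>0$, if $z\in L_I(x)$ and $\langle a_i(x),d\rangle\le\varepsilon$ for all $i\in J$, then $|\langle z,d\rangle|\le C\varepsilon\|z\|$.*

*(b) $\limsup_{x\to\bar x}K_I(x)\subset K_I(\bar x)$.*

*Proof.* Choose $B\subset J$ such that $\{a_i(\bar x)\}_{i\in B}$ is a basis of $L_I(\bar x)$. For $x$ near $\bar x$, the family $\{a_i(x)\}_{i\in B}$ is a basis of $L_I(x)$. The coordinates of $z\in L_I(x)$ in this basis are bounded by a fixed multiple of $\|z\|$.

(a) The vector $M(x)\bar\lambda\in L_I(x)$ tends to zero as $x\to\bar x$. Subtracting its coordinates from $\bar\lambda$ gives $\lambda(x)\to\bar\lambda$ with $M(x)\lambda(x)=0$. For $j\in J$ and $x$ near $\bar x$,

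$$\lambda_j(x)\langle a_j(x),d\rangle=-\sum_{i\in J\setminus\{j\}}\lambda_i(x)\langle a_i(x),d\rangle\ge-\varepsilon\sum_{i\in J}\lambda_i(x).$$

Hence $|\langle a_j(x),d\rangle|$ is at most a fixed multiple of $\varepsilon$. Expanding $z$ in the basis proves (a).

(b) Let $x^k\to\bar x$ and $z^k\to z$ with $z^k\in K_I(x^k)$. Write

$$z^k=\ell^k+\sum_{i\in I\setminus J}\mu_i^ka_i(x^k),\qquad \ell^k\in L_I(x^k),\quad\mu^k\ge0.$$

By the bound on coordinates, limits of vectors of $L_I(x^k)$ lie in $L_I(\bar x)\subset K_I(\bar x)$.

If $(\ell^k,\mu^k)$ were unbounded, normalizing and passing to a limit would give $\ell+\sum_{i\in I\setminus J}\mu_ia_i(\bar x)=0$ with $\ell\in L_I(\bar x)$, $\mu\ge0$ and $(\ell,\mu)\ne0$. Then some $\mu_i$ would be positive, forcing $i\in J$, which is impossible. So the sequence is bounded, and a convergent subsequence shows that $z\in K_I(\bar x)$. □

**Proposition 4.1.** *For each player, CPLD-GNEP implies CRSC-GNEP, and CRSC-GNEP implies CCP-GNEP.*

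*Proof.* Take $I=A(\bar x)$. The second implication is Lemma 4.2(b).

For the first, the pointed polyhedral cone $\ker M(\bar x)\cap\mathbb R^J_+$ contains $\bar\lambda$, so it spans $\ker M(\bar x)$. Choose a basis $\lambda^1,\dots,\lambda^q$ of this kernel consisting of unit generators of extreme rays. By extremality, every kernel vector supported within the support of $\lambda^j$ is a multiple of $\lambda^j$.

For $x$ near $\bar x$, CPLD-GNEP gives a nonnegative unit vector $\lambda^j(x)\in\ker M(x)$ supported within that same set. Necessarily $\lambda^j(x)\to\lambda^j$ as $x\to\bar x$. Thus $\dim\ker M(x)\ge q$ near $\bar x$. Since rank is lower semicontinuous, it is constant near $\bar x$. □

The following test lets a player present either a small KKT residual or evidence that the constant rank property fails.

**Definition 4.1 (RAKKT-GNEP).** *A player passes the rank test at $x$ with tolerance $\varepsilon>0$ if $g_i(x)\le\varepsilon$ for all $i$ and, for every index set $I\supset\{i:g_i(x)\ge-\varepsilon\}$, at least one of the following holds:*

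*(R1) $\operatorname{dist}(-c(x),K_I(x))\le\varepsilon$.*

*(R2) There are $I'\subset I$, numbers $\lambda_i\ge1$ for $i\in I'$, and a vector $d$ such that $z:=\sum_{i\in I'}\lambda_ia_i(x)$ satisfies*

$$0<\|z\|\le\varepsilon,\qquad|\langle z,d\rangle|\ge\|z\|,\qquad\langle a_i(x),d\rangle\le\varepsilon\ \text{ for all }i\in I.$$

*A feasible point $\bar x$ satisfies the Rank-AKKT condition (RAKKT-GNEP) if there are $x^k\to\bar x$ and $\varepsilon_k\to0$ such that every player passes at $x^k$ with tolerance $\varepsilon_k$.*

Passing with one tolerance implies passing with every larger one. So the players may equally use different tolerances, and RAKKT-GNEP is a separable sequential condition of order one.

In [9, Example 5.1], the two players share the constraint $(x^1-x^2)^2/2\le0$, and no solution satisfies AKKT-GNEP. Both players pass the rank test whenever $0<|x^1-x^2|\le\varepsilon\le1$, by (R2) with $\lambda=d=1$.

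**Theorem 4.1.**

*(a) RAKKT-GNEP is necessary for games with $C^1$ objectives and real analytic constraints. In fact, each such game has an open set $\Omega\subset\mathbb R^n$, with complement of measure zero, such that every sequence in $\Omega$ converging to a solution is accepted.*

*(b) In any $C^1$ game, if $\bar x$ satisfies RAKKT-GNEP, then every player who satisfies CRSC-GNEP at $\bar x$ is stationary.*

*(c) In any $C^1$ game, AKKT-GNEP implies RAKKT-GNEP.*

*Proof.* (a) Consider those minors of the matrices $[a_1^v(x)\ \cdots\ a^v_{m_v}(x)]$, $v=1,\dots,N$, that are not identically zero. Let $\Omega$ be the set where none of them vanishes. They are finitely many nonzero analytic functions, so $\Omega$ is open and its complement has measure zero.

Let $x^k\in\Omega$ converge to a solution $\bar x$, and fix a player and $\varepsilon>0$. It suffices to show that the player passes at $x^k$ with tolerance $\varepsilon$ for all large $k$. For large $k$ we have $g_i(x^k)\le\varepsilon$ for all $i$, and every index set to be checked contains $A(\bar x)$. Fix one of the finitely many sets $I\supset A(\bar x)$.

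If $-c(\bar x)\in K_I(\bar x)$, then (R1) holds for large $k$ by continuity.

Suppose that $-c(\bar x)\notin K_I(\bar x)$. Theorem 2.1 and (2.2) give $-c(\bar x)\in\limsup_{x\to\bar x}K_I(x)$. Put $L:=L_I(\bar x)$. By Lemma 4.2(b) and the lower semicontinuity of rank, $\operatorname{rank}M(x)>\dim L$ at some point. By the definition of $\Omega$,

$$\operatorname{rank}M(x^k)>\dim L\quad\text{for all }k. \tag{4.1}$$

Let $\Pi$ be the orthogonal projection onto $L$, and scale $\bar\lambda$ so that its entries are at least $2$. The map $\Pi M(\bar x):\mathbb R^J\to L$ is onto, so the maps $\Pi M(x^k)$ have uniformly bounded right inverses for large $k$. Since $\Pi M(x^k)\bar\lambda\to0$, there are $\tilde\lambda^k\to\bar\lambda$ with $\Pi M(x^k)\tilde\lambda^k=0$.

By (4.1), there are also vectors $\mu^k$ with $\|\mu^k\|\le1/k$, $\Pi M(x^k)\mu^k=0$ and $M(x^k)\mu^k\ne0$. At least one of $\tilde\lambda^k$ and $\tilde\lambda^k+\mu^k$ lies outside $\ker M(x^k)$. Call it $\lambda^k$. Its entries are at least $1$ for large $k$, and

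$$z^k:=M(x^k)\lambda^k\in L^\perp\setminus\{0\},\qquad z^k\to0.$$

By Lemma 4.1, the polar cone of $K_I(\bar x)$ contains a basis $d^1,\dots,d^q$ of $L^\perp$. Scale it so that $\max_j|\langle z,d^j\rangle|\ge\|z\|$ for all $z\in L^\perp$. Since $\langle a_i(\bar x),d^j\rangle\le0$, for large $k$ we have $\langle a_i(x^k),d^j\rangle\le\varepsilon$ for all $i\in I$ and all $j$. Hence (R2) holds for large $k$, with $I'=J$, the multipliers $\lambda^k$, and one of the $d^j$.

(b) Let $x^k$ and $\varepsilon_k$ be as in Definition 4.1. For large $k$, the set $I:=A(\bar x)$ is among those checked. If (R1) holds for this set infinitely often, Lemma 4.2(b) gives $-c(\bar x)\in K_I(\bar x)$, as required.

Otherwise (R2) holds along a subsequence, with a fixed set $I'$ and data $\lambda^k,z^k,d^k$. For $j\in I'$,

$$-a_j(x^k)+z^k/\lambda_j^k\in K_I(x^k),\qquad z^k/\lambda_j^k\to0.$$

Lemma 4.2(b) then gives $j\in J$. Thus $z^k\in L_I(x^k)$, and Lemma 4.2(a) yields

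$$0<\|z^k\|\le|\langle z^k,d^k\rangle|\le C\varepsilon_k\|z^k\|.$$

This is impossible for large $k$.

(c) Take an AKKT-GNEP sequence $x^k\to\bar x$. Choose positive $\varepsilon_k\to0$ that, for every player, bounds from above the distance in (2.2), all values $g_i(x^k)$, and $|g_i(x^k)|$ for $i\in A(\bar x)$. Every set to be checked then contains $A(\bar x)$ and satisfies (R1). □

We now show that CRSC-GNEP cannot be replaced by CCP-GNEP or QN-GNEP, whatever finite-order condition is used. We also show that it is the exact threshold when the matrix of gradients moves along a half-line in a direction of rank one.

Let $b_1,\dots,b_m$ be vectors, let $e$ be a unit vector, and let $s\in\mathbb R^m$. A player has *type $(b,e,s)$* at $\bar x$ if all of the player's $m$ constraints are active at $\bar x$ and, near $\bar x$,

$$a_i(x)=b_i+t(x)s_ie\quad(i=1,\dots,m),\qquad t\text{ continuous},\quad t\ge0,\quad t(\bar x)=0.$$

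Let $K$ be the cone generated by the $b_i$, and let $J:=\{i:-b_i\in K\}$. The type is *singular* if

$$\operatorname{rank}\{b_i+ts_ie\}_{i\in J}>\operatorname{rank}\{b_i\}_{i\in J}\quad\text{for some }t>0.$$

A player of nonsingular type satisfies CRSC-GNEP, and so is stationary if RAKKT-GNEP holds. No singular type admits such a guarantee.

**Theorem 4.2.** *Let $N=2$, $n_1=n_2$ and $m_1=m_2=m\ge2$. Let $\mathcal S$ be a sequential condition of finite order $r$ that is necessary for games with polynomial data of degree at most $r+3$. For each property below, there is a polynomial game in which the origin satisfies $\mathcal S$, while some player has that property at the origin and is not stationary:*

*(a) being of an arbitrarily prescribed singular type;*

*(b) CCP-GNEP;*

*(c) QN-GNEP.*

*If $\mathcal S$ is separable, the other player can be taken idle. In that case the whole game satisfies CCP-GNEP in (b) and QN-GNEP in (c).*

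*Proof.* We begin with a construction common to all cases. Let $p\in\{r+2,r+3\}$ and $\|e\|=1$, and suppose that $u=0$ is a global minimizer of

$$\min_u\ \langle c,u\rangle\quad\text{s.t.}\quad\langle b_i,u\rangle+s_i\langle e,u\rangle^p\le0,\quad i=1,\dots,m. \tag{4.2}$$

Let $G$ be the game in which the functions of player $v$ are those of (4.2) evaluated at $u=x^v-x^{-v}$. The origin is a solution, so some sequence $x^k\to0$ is accepted. Write

$$\zeta(x):=\langle e,x^1-x^2\rangle,\qquad\eta(x):=\langle e,x^2\rangle.$$

Passing to a subsequence, assume that $\zeta(x^k)\ge0$ for all $k$. If this is not possible, carry out what follows with the roles of the players exchanged.

The functions of $G$ depend only on $x^1-x^2$. Hence adding the vector $\sqrt{\zeta(x^k)}\,e-x^{k,2}$ to both blocks of $x^k$ changes no jet. The resulting sequence $y^k$ is accepted, tends to zero, and satisfies $\zeta(y^k)=\eta(y^k)^2$.

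In the constraints of player 1, replace $\zeta^p$ by

$$H(\zeta,\eta):=\zeta^p+(\zeta-\eta^2)^{p-1}.$$

Since $p-1>r$, the added term has zero $r$-jet at every $y^k$ and at the origin. So the origin is feasible and satisfies $\mathcal S$ in the new game. In that game all constraints of player 1 are active at the origin, the objective gradient is $c$, and

$$a_i(x)=b_i+t(x)s_ie,\qquad t:=p\zeta^{p-1}+(p-1)(\zeta-\eta^2)^{p-2}.$$

As $t(0)=0$, player 1 is stationary at the origin if and only if $-c\in K$.

(a) Let $(b,e,s)$ be singular. The rank could not increase if $e$ were in the span of $\{b_i\}_{i\in J}$. So, by Lemma 4.1, we can choose $c\in\{e,-e\}$ with $-c\notin K$.

Nor could the rank increase if every linear relation among $\{b_i\}_{i\in J}$ were orthogonal to $(s_i)_{i\in J}$. By Lemma 4.1, these relations are spanned by the nonnegative ones. Hence there is $\lambda\in\mathbb R^m_+$ with $\sum_i\lambda_ib_i=0$ and $\langle\lambda,s\rangle\ne0$. Replacing $(e,s)$ by $(-e,-s)$ does not change the type, so we may assume that $\langle\lambda,s\rangle>0$.

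Take $p$ even. Every feasible point of (4.2) satisfies $\langle\lambda,s\rangle\langle e,u\rangle^p\le0$, and therefore $\langle c,u\rangle=0$. Thus $u=0$ is a global minimizer, and the construction applies.

It remains to check that $t\ge0$ near the origin. This is clear for $\zeta\ge0$. For $-1/2\le\zeta<0$ we have $|\zeta-\eta^2|\ge|\zeta|$, so

$$t\ge|\zeta|^{p-2}\big(p-1-p|\zeta|\big)\ge0.$$

(b) Apply (a) with $b_1=0$, $b_2=\dots=b_m=e$ and $s=(1,0,\dots,0)$. Here $J=\{1\}$ and the type is singular. Near the origin, the gradients generate the constant cone $\mathbb R_+e$, so CCP-GNEP holds.

(c) Take $p$ odd, $c=e$, and $b_i=0$, $s_i=-1$ for all $i$. The feasible set of (4.2) is $\{u:\langle e,u\rangle\ge0\}$, so $u=0$ is a global minimizer. Also $-c\notin K=\{0\}$.

The new constraints of player 1 read $-H\le0$. Clearly $H\ge0$ for $\zeta\ge0$, and $H\ge|\zeta|^{p-1}(1-|\zeta|)\ge0$ for $-1\le\zeta<0$. No constraint of this player is violated near the origin, so QN-GNEP holds.

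The last assertion follows from Remark 2.1. □

## 5 A Necessary Condition that Compares the Players

Theorem 3.1 leaves one player who can be examined beyond the Fritz John conditions. A test that is not separable can let this be the player with the largest residual. That is enough when all players satisfy CCP-GNEP.

**Definition 5.1 (WAKKT-GNEP).** *A point $x$ passes the worst-player test with tolerance $\varepsilon>0$ if there is a player $v$ such that*

$$\kappa^v_\infty(x)\le\varepsilon\qquad\text{and}\qquad\max_w\kappa^w_{1/\varepsilon}(x)\le\kappa^v_{1/\varepsilon}(x)+\varepsilon. \tag{5.1}$$

*A feasible point $\bar x$ satisfies WAKKT-GNEP if there are $x^k\to\bar x$ and $\varepsilon_k\to0$ such that $x^k$ passes with tolerance $\varepsilon_k$.*

This is a sequential condition of order one.

**Theorem 5.1.** *WAKKT-GNEP is necessary for all $C^1$ games and is implied by AKKT-GNEP. At a feasible point, it implies KKT-GNEP for every choice of objective functions if and only if CCP-GNEP holds.*

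*Proof.* Let $\bar x$ be a solution and $\varepsilon>0$. Choose $v$ maximizing $\kappa^v_{1/\varepsilon}(\bar x)$. By continuity, the second inequality in (5.1) holds near $\bar x$. By Theorem 2.1, the first holds at points arbitrarily close to $\bar x$. Taking $\varepsilon=1/k$ and a passing point within distance $1/k$ of $\bar x$ proves necessity.

If $\{x^k\}$ is an AKKT-GNEP sequence, put $\varepsilon_k:=1/k+\max_w\kappa^w_\infty(x^k)$. Then (5.1) holds at $x^k$ for any player $v$ maximizing $\kappa^v_{1/\varepsilon_k}(x^k)$.

Now suppose that WAKKT-GNEP and CCP-GNEP hold at $\bar x$. Pass to a subsequence on which (5.1) holds with the same player $v$. By (2.2) and CCP-GNEP, this player is stationary. A KKT multiplier at $\bar x$ is admissible in the definition of $\kappa^v_{1/\varepsilon_k}(x^k)$ for large $k$, so this residual tends to zero. Therefore, for every $w$,

$$\kappa^w_\infty(x^k)\le\kappa^w_{1/\varepsilon_k}(x^k)\le\kappa^v_{1/\varepsilon_k}(x^k)+\varepsilon_k\to0.$$

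Thus AKKT-GNEP holds, and Theorem 2.2 gives KKT-GNEP.

Conversely, if WAKKT-GNEP implies KKT-GNEP at $\bar x$ for all objectives, then so does AKKT-GNEP. Theorem 2.2 then gives CCP-GNEP. □

By [9, Theorem 6.1], feasible limit points of the augmented Lagrangian method of that paper satisfy AKKT-GNEP when the subproblem tolerances tend to zero. They therefore satisfy both RAKKT-GNEP and WAKKT-GNEP.

In particular, WAKKT-GNEP is a necessary sequential condition that this method generates, and its weakest constraint qualification is the same as that of AKKT-GNEP. It also shows that separability cannot be dropped from Corollary 3.1, or from the statement on CCP-GNEP for the whole game in Theorem 4.2.

## 6 Conclusions

AKKT-GNEP guarantees that every player who satisfies CCP-GNEP is stationary, whatever the constraints of the other players may be. We have shown that no condition in the sense of Definition 2.2 can keep this guarantee and also recognize all solutions. For smooth player convex games, necessity reduces the guarantee to the Fritz John conditions for all players but one. For analytic constraints, the guarantee can be kept under CRSC-GNEP, but at no finite order under CCP-GNEP or QN-GNEP. One can recover KKT-GNEP when all players satisfy CCP-GNEP, at the price of comparing the players. By Theorem 3.1, a single degenerate player can then conceal the nonstationarity of all the others.

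These bounds concern what a test can certify. They do not assert that a particular algorithm produces the misleading sequences, and they leave the convergence theorems of [9, 11] intact. They also do not cover procedures that combine information from several points in each iteration.

The two tests introduced here serve to show how tight the bounds are, and we make no claim about their efficiency. Nor do they make the augmented Lagrangian method converge to solutions that violate AKKT-GNEP. Designing a method that reaches such solutions by using alternative (R2) is a natural next question.
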